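# The Parameter–Iteration Tradeoff for Global Optimality in Cooperative Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods can get stuck when they train decentralized policies. The Transformation And Distillation (TAD) framework of Ye et al. restores global optimality through a sequential model, whose tabular form has about $N=|\mathcal A|^n$ parameters for $n$ agents. We determine how much of this cost can be saved in one-step games with payoffs in $[0,1]$ and exact gradients, for any fixed accuracy $\varepsilon\le1/4$ and failure probability $\delta\le1/2$. A learner with $d$ parameters whose gradients are affine in the payoffs needs $\Omega(N/(d\log N))$ iterations. Our main result matches this bound up to logarithmic factors for every $3\le d\le N$. We construct a payoff-independent class of correlated policies on which plain policy gradient, with a random start and a constant step size at most the inverse smoothness, needs $O((N/d)\log^3N)$ iterations. The threshold of three parameters is exact: under the same step size rule, two parameters need $\Omega(N^{3/2})$ iterations. Under that rule, product policies of any size fail on some game with probability $1-O(n|\mathcal A|/N)$.

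## 1 Introduction

A central difficulty in cooperative multi-agent reinforcement learning (MARL) is that $n$ agents with action set $\mathcal A$ have $N=|\mathcal A|^n$ joint actions. Multi-agent policy gradient (MA-PG) and value decomposition (VD) respond by training factored models. Ye et al. [1] prove that gradient descent on such models can be suboptimal, already in matrix games. Their TAD framework lets each agent see the actions of its predecessors during training, and it inherits the guarantee of a single-agent algorithm.

However, a tabular policy for the transformed game has $N-1$ degrees of freedom. This raises a question about how far TAD can be improved. If we may choose any architecture with $d$ parameters, how many gradient steps does a guarantee for all games require?

Let $T^*(N,d)$ be this number for policy gradient with exact gradients, a random start, and a constant step size at most the inverse smoothness. For one-step games, fixed accuracy $\varepsilon\le 1/4$, fixed failure probability $\delta\le1/2$ and large $N$, we prove the following.

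| Policy class | Iterations | Result |
|---|---|---|
| best class with $3\le d\le N$ | $\widetilde\Theta(N/d)$ | Theorems 4.1 and 5.1 |
| any class with $d\le2$ | $\Omega(N^{3/2})$ | Theorem 4.2 |
| product policies, any $d$ | no number suffices | Theorem 4.3 |

Thus the exponential cost of TAD cannot be removed, but it can be moved between parameters and iterations with only logarithmic loss. Three parameters and $\widetilde O(N)$ steps suffice for any number of agents.

The general lower bound follows from a known argument in adaptive sensing, and it holds for learners with unlimited memory and computation. The main work is to match it by plain gradient ascent, which remembers only its current parameters and never decreases the return. We do this with a two-stage construction, Scanning And Amplification. Its second stage routes many disjoint paths through parameter space. The bound for $d\le2$ shows that the plane has too little room for such paths.

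## 2 Related Work

**Factored and sequential policies.** Peshkin et al. [2] show that strict Nash equilibria are local optima for factored controllers. Ye et al. [1] obtain a failure set of positive volume for MA-PG. Theorem 4.3 strengthens this to failure with probability close to one, for any prescribed initial distribution. Sequential reformulations also appear in Bertsekas [3]. Smaller models are known to suffice for structured payoffs, such as those with a sparse coordination graph [4]. DeWeese and Qu [5] obtain near-optimality by optimizing over all distributions on deterministic policies. We assume no payoff structure and limit the number of parameters.

**Global convergence of policy gradient.** Tabular softmax policy gradient converges globally in one-step problems [6]. The bound of Mei et al. [7] from the uniform start is $O(N^2/\varepsilon)$ steps with $N$ parameters. For log-linear policies with fewer parameters, the guarantees in [8, 9] require features that preserve the order of the payoffs. We know of no earlier iteration bound for plain policy gradient that covers all payoff tables with $o(N)$ parameters.

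**Gradient descent as a model of computation.** The idea of designing a model so that gradient descent runs an algorithm is due to earlier work. Abbe and Sandon [10] and Abbe et al. [11] simulate learning algorithms by networks of polynomial size. Fearnley et al. [12] embed hard search problems in planar landscapes by routing gradient paths. These works do not determine the exchange rate between parameters and steps. Our proof of Theorem 4.1 adapts the argument of Arias-Castro, Candès and Davenport [13].

## 3 Preliminaries

### 3.1 Matrix Games and Coordination Policies

A matrix game is a payoff table $r\in[0,1]^{\mathcal A^n}$. A joint policy $\pi$ is a distribution on $\mathcal A^n$, and its return is $r\cdot\pi$. It is *$\varepsilon$-optimal* if $r\cdot\pi\ge\max r-\varepsilon$. We write $e_a$ for the point mass at $a$ and $u$ for the uniform distribution.

By the chain rule, every joint policy is a coordination policy $\prod_i\pi_i(a_i\mid a_{<i})$ in the sense of TAD. Sampling one joint action from it gives deterministic decentralized policies with the same expected return. MA-PG uses only *product policies* $\prod_i\pi_i(a_i)$.

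### 3.2 Gradient Learners and Stable Schemes

**Definition 3.1 (gradient learner).** In each iteration, a *$d$-parameter gradient learner* chooses an affine map $\mathbb R^N\to\mathbb R^d$ and observes its exact value at $r$. The choice may depend measurably on all earlier observations and on private randomness. At the end it outputs a joint policy.

In a matrix game, both the policy gradient and the gradient of the squared temporal-difference loss are affine in $r$. The definition therefore covers MA-PG, VD, and TAD trained with either loss. It allows any network, and optimizers such as momentum, Adam and natural gradient.

**Definition 3.2 (stable scheme).** A *$d$-parameter scheme* consists of a $C^2$ family $(\pi_\Theta)_{\Theta\in\mathbb R^d}$ of joint policies, a distribution for $\Theta_0$, and a step size $\alpha>0$. None of them depends on $r$. The scheme runs
$$\Theta_{t+1}=\Theta_t+\alpha\nabla J_r(\Theta_t),\qquad J_r(\Theta)=r\cdot\pi_\Theta .$$
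It is *stable* if $\alpha\|\nabla^2J_r(\Theta)\|\le1$ for every game $r$ and every $\Theta$.

Stability is the usual rule $\alpha\le1/L$ for $L$-smooth objectives. Every scheme is a gradient learner. A learner *$(\varepsilon,\delta)$-solves all games in $T$ iterations* if, for every $r$, its policy after $T$ iterations is $\varepsilon$-optimal with probability at least $1-\delta$. The least such $T$ over stable $d$-parameter schemes is $T^*(N,d)$.

## 4 Lower Bounds for Gradient Methods

We give three obstructions. The proofs are in Appendix A.

### 4.1 Arbitrary Architectures

**Theorem 4.1.** *Let $N\ge12$. If a $d$-parameter gradient learner $(1/4,1/2)$-solves all games in $T$ iterations, then*
$$dT\ge\frac{N}{576\ln N}.$$

The hard game has one large payoff and small random payoffs elsewhere. The small payoffs prevent an exact gradient from revealing the optimal action through its digits.

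### 4.2 Two Parameters

**Theorem 4.2.** *Let $N\ge256$ and $d\le2$. If a stable $d$-parameter scheme $(1/4,1/2)$-solves all games in $T$ iterations, then $T\ge N^{3/2}/3000$.*

Consider the games $r=e_a$. Their solutions occupy separate parts of the plane, so many trajectories must cross a curve of length $O(\sqrt N)$ at distance $\Omega(\sqrt N)$ from the start. Smoothness forces a typical one to have return $O(N^{-1/2})$ there. Gradient ascent needs many steps to travel so far on so small a gain.

### 4.3 Product Policies

**Theorem 4.3.** *For every stable scheme whose policies are all product policies, there is a game with $\max r=1$ such that*
$$\Pr\Big[\sup_tJ_r(\Theta_t)>\tfrac12\Big]\le\frac{e^2\,(1+n(|\mathcal A|-1))}{N}.$$

So in the worst case, MA-PG improves on a random guess by a factor of at most $O(n|\mathcal A|)$.

## 5 Scanning And Amplification

We now show that Theorem 4.1 is tight up to logarithmic factors whenever $3\le d\le N$.

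**Theorem 5.1.** *Let $3\le d\le N$ and $\varepsilon,\delta\in(0,1)$. There is a stable $d$-parameter scheme that $(\varepsilon,\delta)$-solves all games in*
$$O\!\left(\frac Nd\cdot\frac{\ln^3\big(2N/(\varepsilon\delta)\big)}{\varepsilon^6\delta^2}\right)$$
*iterations. Its policy class is $C^\infty$, its initial point is uniform on a finite set, and the implied constant is absolute.*

We explain the construction here. The formulas and the proof are in Appendix B.

### 5.1 A Module with Three Parameters

A module handles a group of $K$ joint actions with parameters $(s,w)\in\mathbb R\times\mathbb R^2$. Let $\Delta(a)=r(a)-r\cdot u$ be the advantage of $a$ over uniform play.

**The Scanning Stage.** Changing $s$ perturbs the uniform policy slightly in a random direction. This creates a slope that moves $s$ along its axis. The axis carries sites labelled cyclically by the actions of the group, and a site labelled $a$ opposes the motion with a force proportional to $\Delta(a)$. The slope decays by a factor of about $1-\varepsilon$ per cycle. Hence the first site that stops the motion carries a nearly best action of the group. Reaching it takes $\widetilde O(K)$ steps.

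**The Amplification Stage.** Each site is the entrance to a widening tube, along which the probability of its action grows. In three dimensions we can fit $\widetilde O(K)$ disjoint tubes with opening angle $\widetilde\Omega(K^{-1/2})$. Smoothness then permits a relative growth of $\widetilde\Omega(1/K)$ per step. This stage also takes $\widetilde O(K)$ steps.

### 5.2 Combining the Modules

We run $\lfloor d/3\rfloor$ modules at once, with $K=O(N/d)$. Their contributions to the policy add, so they evolve independently until nearly all probability has been assigned. Each selected action grows at a rate proportional to its advantage. As in the power method, only the nearly best ones matter in the end.

**Corollary 5.2.** *Fix $\varepsilon\le1/4$ and $\delta\le1/2$, and let $N\ge256$. Then $T^*(N,d)=\widetilde\Theta(N/d)$ for $3\le d\le N$, whereas $T^*(N,d)=\Omega(N^{3/2})$ for $d\le2$.*

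A random start is necessary when $d\le N-2$. For a fixed $\Theta_0$, the $d$ linear equations $\nabla J_r(\Theta_0)=0$ have a nonconstant solution $r$. Normalize it to have minimum $0$ and maximum $1$. On one of the games $r$ and $1-r$, the return then stays at most $1/2$.

## 6 Conclusion

For cooperative matrix games with exact gradients and fixed accuracy, a guarantee of near-optimality costs $\widetilde\Theta(|\mathcal A|^n)$ parameters times iterations. Plain policy gradient attains this cost for every parameter count from $3$ to $|\mathcal A|^n$.

This has two consequences for TAD. First, its exponential table can be replaced by three parameters, provided that the policy class is correlated. Second, no architecture makes both the size and the iteration count of a gradient learner polynomial in $n$ on all games. Appendix C discusses the limits of these statements.

## Appendix A Omitted Proofs in Section 4

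### A.1 A Lemma for Gradient Ascent

Rescaling $\Theta$ turns any stable scheme into one with $\alpha=1$ and $\|\nabla^2J_r\|\le1$. We use two standard facts.

**Lemma A.1.**

*(a) Let $\|\nabla^2F\|\le1$. Then $F$ is nondecreasing along the segment from $x$ to $x+\nabla F(x)$, and each point $x'$ of this segment satisfies $|x'-x|^2\le2(F(x')-F(x))$.*

*(b) If $F\ge0$ and $\|\nabla^2F\|\le\kappa$ everywhere, then $|\nabla F|^2\le2\kappa F$.*

*Proof.* For (a), the derivative of $F(x+t\nabla F(x))$ in $t$ is at least $(1-t)|\nabla F(x)|^2$. Integrate, and use $t-t^2/2\ge t^2/2$ on $[0,1]$. For (b), we have $0\le F(x-\nabla F(x)/\kappa)\le F(x)-|\nabla F(x)|^2/(2\kappa)$. ∎

The *path* of a run is the polygonal line through its iterates.

### A.2 Proof of Theorem 4.1

The learner makes $k=dT$ adaptive scalar affine queries, and we may assume $k\le N$. Extend its behavior arbitrarily to all $r\in\mathbb R^N$. By Gram–Schmidt, we may assume that it observes $v_1\cdot r,\dots,v_k\cdot r$ for adaptively chosen orthonormal vectors $v_l$.

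Let $\xi$ be a standard Gaussian vector and $\zeta=1/(16\sqrt{\ln N})$. Under $P_0$, let $r=\frac18\mathbf 1+\zeta\xi$. Under $P_a$, add $\frac34e_a$ to this vector.

With probability at least $1-2/N$, all entries of $\zeta\xi$ have absolute value at most $1/8$. Under $P_a$, the vector $r$ is then a game in which $a$ beats every other action by at least $1/2$. A $1/4$-optimal policy must have $\pi(a)\ge1/2$. So the output satisfies
$$P_a[\pi(a)\ge\tfrac12]\ge\tfrac12-\tfrac1N,\qquad\text{while}\qquad\sum_aP_0[\pi(a)\ge\tfrac12]\le2 .$$

Given the past, observation $l$ is Gaussian with variance $\zeta^2$, because $v_l$ is orthogonal to the earlier queries. Its means under $P_0$ and $P_a$ differ by $\frac34v_l(a)$. The chain rule for the laws of the transcript gives
$$\frac1N\sum_a\mathrm{KL}(P_0\|P_a)=\frac{9}{32\zeta^2N}\,\mathbb E_0\sum_{l,a}v_l(a)^2=\frac{72k\ln N}{N}.$$
By the inequalities of Pinsker and Jensen, $\frac14\le\frac12-\frac3N\le6\sqrt{k\ln N/N}$. ∎

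### A.3 Proof of Theorem 4.2

Add an unused parameter if $d=1$, and rescale so that $\alpha=1$. By averaging, some initial point reaches $\pi_{\Theta_T}(a)\ge3/4$ in the game $r=e_a$ for at least $N/2$ actions $a$. Move this point to the origin, and consider only these runs.

*Many paths go far.* Lemma A.1(b), applied to $J_r$ and $1-J_r$, gives $|\nabla J_r|\le1$. The probability of $a$ is at least $3/4$ at its own endpoint and at most $1/4$ at every other endpoint. So the endpoints are at least $1/2$ apart.

Put $R=\sqrt N/16\ge1$. By comparing areas, the square $[-R,R]^2$ contains at most $32R^2=N/8$ endpoints. Hence one side $I$ of the square meets at least $3N/32$ of the paths.

*Going far requires return.* Lemma A.1(a) and Cauchy–Schwarz show that every point $\Theta$ on the path for $a$ satisfies $|\Theta|^2\le2T\pi_\Theta(a)$. Therefore
$$\sum_a\max_{\Theta\in I}\pi_\Theta(a)\ge\frac{3N}{32}\cdot\frac{R^2}{2T}.\tag{1}$$

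*A segment carries little return.* A nonnegative $C^2$ function $f$ on an interval of length at least $1$ satisfies
$$\max f\le2\int f+\int|f''| .$$
To see this, restrict $f$ to a unit interval containing a maximizer. There it is within $\frac14\int|f''|$ of its linear interpolant, and this nonnegative interpolant is at most twice its own mean.

Along $I$ we have $\sum_a\pi(a)=1$. We also have $\sum_a|\pi(a)''|\le2$: apply stability to the indicator of the actions with positive second derivative, and then to its complement. Since $I$ has length $2R$, the left side of (1) is at most $8R$. Thus $T\ge3NR/512\ge N^{3/2}/3000$. ∎

### A.4 Proof of Theorem 4.3

Fix a joint action $a^*$. Let $r$ equal $1$ at $a^*$, $0$ at Hamming distance one from $a^*$, and $1/2$ elsewhere. For a product policy, let $p_i=\pi_i(a_i^*)$, and let $P_j$ be the probability of Hamming distance $j$. Then $J_r=\frac12+\frac12(P_0-P_1)$.

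The quantity $X=\sum_i(1-p_i)/p_i$ is continuous with values in $[0,\infty]$. If $X=\infty$, then $P_0=0$. Otherwise $P_1=XP_0$ and $P_0\ge e^{-X}$.

Suppose that $P_0+P_1<e^{-2}$ initially. Then $X>2$ and $J_r>\frac12-\frac12e^{-2}$ initially. Every policy with $X=2$ has $J_r\le\frac12-\frac12e^{-2}$. By Lemma A.1(a), the path never meets such a policy. So $X>2$ and $J_r\le1/2$ forever.

For each policy, the average of $P_0+P_1$ over $a^*$ is $(1+n(|\mathcal A|-1))/N$. Choose $a^*$ for which the initial expectation is at most this value, and apply Markov's inequality. ∎

## Appendix B Omitted Definitions and Proofs in Section 5

We assume $\varepsilon\le1/9$ and prove $9\varepsilon$-optimality. Replacing $\varepsilon$ by $\varepsilon/9$ then gives Theorem 5.1.

### B.1 Constants

Fix the following smooth functions with values in $[0,1]$.

- The step $b$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
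- The bump $\tau$ is even, equals $1$ on $[-\frac14,\frac14]$, and has compact support in $(-\frac12,\frac12)$.
- The narrow bump is $\chi(x)=\tau(4x)$.

The letter $C$ denotes absolute constants. The letter $c$ denotes one sufficiently small absolute constant, on which $C$ does not depend. Constants in $O(\cdot)$ may depend on $c$.

Cover the joint actions by $k=\lfloor d/3\rfloor$ lists of length $K=\lceil N/k\rceil=O(N/d)$, allowing repetitions. Put
$$\Lambda=\ln\frac{2N}{\varepsilon\delta},\qquad B=\frac{16}{\varepsilon\delta},\qquad h=\frac\varepsilon K,\qquad\lambda=c\varepsilon^2\delta .$$
Let $M=q^2$ be the least perfect square that is at least $K+h^{-1}\ln(2BK/\varepsilon)$. Then $K/\varepsilon\le M=O(K\Lambda/\varepsilon)$. Finally put
$$Z=\frac{72M}{\delta}\Big(1+\ln\frac{24M}\delta\Big),\quad T_1=\Big\lceil\frac{10Z}{\lambda\varepsilon}\Big\rceil,\quad\rho=\frac c{T_1},\quad R=\frac M{c\rho\varepsilon},\quad Q=\Big(\frac{NR}{c\rho\varepsilon}\Big)^{8/\varepsilon}.$$
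These choices give
$$\rho M\le c\varepsilon^2,\qquad 1/\rho=O\big(K\Lambda^2/(\varepsilon^4\delta^2)\big),\qquad\ln Q=O(\Lambda/\varepsilon).\tag{2}$$

### B.2 Definition of a Module

A module has a list $(a_0,\dots,a_{K-1})$ and parameters $\theta=(s,w)\in\mathbb R\times\mathbb R^2$. It depends on a fixed *seed* $g\in[-1,1]^K$, which the initial point will later select.

The *sites* are the integers $i$ with $M<|i|\le2M$. Site $i$ carries the action $a(i)=a_{|i|\bmod K}$, with advantage $\Delta_i=\Delta(a(i))$. It also carries the unit vector $v_i\in\mathbb R^2$ of angle $\varphi_i=(|i|\bmod q)/q$.

**The scanning term.** Let $E(s)=(1+e^{-hM}\cosh hs)^{-1}$. This function is even and decreases in $|s|$. It satisfies
$$|E'|\le hE,\qquad E(M)\ge\tfrac12,\qquad E(s)\le\min\{1,2e^{-h(|s|-M)}\}.$$
Define the following vectors in $\mathbb R^N$, each with entries summing to zero:
$$G=\sum_lg_l(e_{a_l}-u),\qquad V(s)=4\lambda BM\operatorname{sgn}(s)\,b(4|s|/M)\,G,$$
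$$U(s)=\lambda\int_0^s\Big[BE(x)G-\sum_i\operatorname{sgn}(i)\chi(x-i)(e_{a(i)}-u)\Big]dx,$$
$$S(s,w)=\big(1-b(|w|/M)\big)U(s)+b(|w|/M)V(s).$$
The term $U$ performs the scan. The term $V$ switches it off away from the $s$-axis.

**Spreading the tubes.** Let $Y=3M$ and
$$\Phi(s,y)=y^2+b(y/Y)s^2 .$$
For $y>0$ we have $\partial_y\Phi\ge2y$. So the gradient lines of $\Phi$ in this half-plane are graphs over $y\in(0,\infty)$, with $|ds/dy|\le|s|/y$. Along them $s$ is constant for $y\le Y$, and $s/y$ is constant for $y\ge2Y$.

Let $\sigma(s,y)$ be the value of $s$ at height $Y$ on the gradient line through $(s,y)$. It is smooth, equals $s$ for $y\le Y$, and depends only on $s/y$ for $y\ge2Y$. Moreover,
$$\nabla\sigma\cdot\nabla\Phi=0,\qquad|\sigma|\le|s|\le|\sigma|\max\{1,y/Y\}.$$
By scaling, $\sigma(s,y)=Y\sigma_1(s/Y,y/Y)$ for one fixed function $\sigma_1$. Compactness and homogeneity therefore give
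$$\|\nabla^j\sigma\|\le\frac{CM}{(M+y)^j}\qquad\text{for }j=1,2\text{ and }|s|\le3\max\{Y,y\}.\tag{3}$$

Fix a smooth nondecreasing $\omega$ with $\omega(x)=x$ for $x\le\frac12$ and $\omega(x)=1$ for $x\ge1$. For $y>0$, let $W(y)=1+(q-1)\omega(y/M)$. Then $1\le W\le q$ and $|W^{(j)}|\le CW/y^j$ for $j=1,2$. Also $W\ge y/(Cq)$ for $y\le M$, and $W=q$ for $y\ge M$.

**The amplifying terms.** For site $i$, write $y=w\cdot v_i$ and define
$$m_i(\theta)=\rho\,\Phi(s,y)\Big[\big(1-b(|w|)\big)\tau(s-i)+b(|w|)\,\tau\big(q(\arg w-\varphi_i)\big)\,\tau\Big(\frac{\sigma(s,y)-i}{W(y)}\Big)\Big].\tag{4}$$
The second summand is zero unless its first two factors are nonzero, and in that case $y\ge\frac34|w|>0$. So $m_i$ is smooth. Put
$$m=\sum_im_i,\qquad f=\sum_i\Delta_im_i,\qquad F=r\cdot S+f .$$
We call $m$ the *mass* of the module. Its *free run* is
$$\theta_{t+1}=\theta_t+\nabla F(\theta_t),\qquad s_0=0,\quad w_0=(\rho,0).$$

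**Lemma B.1.** *The following hold for every game and seed.*

*(a) $\|S\|_1\le M^2$ and $|\nabla(r\cdot S)|\le M/10$.*

*(b) The first summands in (4) have pairwise disjoint supports, and so do the second summands. Also $0\le m_i\le\rho|\theta|^2$ and $m\le2\rho|\theta|^2$.*

*(c) The Hessians of $m$, $f$ and $F$ have norm at most $\kappa:=Cc\varepsilon^2$.*

*(d) Let $|\theta|\ge R$. Then $\theta\cdot\nabla f=2f$ and $|\nabla f|^2\le C\rho^2M|\theta|^2$. At most one $m_i(\theta)$ is positive, and if one is, then $S$ is constant near $\theta$.*

*Proof.* We have $\|G\|_1\le2K$ and $\int_0^\infty E\le3M$. So in $\ell_1$ norm, $U$ and $V$ are at most $C\lambda BKM$, and their first derivatives are at most $C\lambda BK$. Their second derivatives are at most $C\lambda(BKh+BK/M+1)\le C\lambda/\delta$. Each derivative of $b(|w|/M)$ contributes a factor $C/M$. This proves (a), and it bounds the Hessian of $r\cdot S$ by $Cc\varepsilon^2$.

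For (b), the first summands clearly have disjoint supports. Two sites with different angles have disjoint angular factors. Two sites with the same angle share $y$, $\sigma$ and $W$, and they differ by at least $q\ge W$. The bounds follow from $\Phi\le|\theta|^2$.

On the support of the second summand we have $|\sigma|\le Y$, so $|s|\le\max\{Y,y\}$. Hence $\|\nabla^j\Phi\|\le C|w|^{2-j}$ on the support of $m_i$ for $j=0,1,2$. By (3) and the bounds on $W$, the $j$-th derivative of the bracket in (4) is at most $C(q/|w|)^j$. Thus
$$|\nabla m_i|\le C\rho q|w|,\qquad\|\nabla^2m_i\|\le C\rho M .$$
Together with (b) and (2), this proves (c) and the gradient bound in (d).

If $|\theta|\ge R$ and $\theta$ is in the support of $m_i$, then only the second summand is present and $y>2Y$. There $m_i$ is locally homogeneous of degree two, which gives $\theta\cdot\nabla f=2f$. Also $|w|>2M$ and $|s|\ge|\sigma|>M/2$, so $S$ is locally constant. ∎

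### B.3 Choosing the Seeds

For a module, define
$$\beta=r\cdot G=\sum_lg_l\Delta(a_l),\qquad\beta_i=\max\{\Delta_i,0\}\,\max_s\frac{\chi(s-i)}{BE(s)},\qquad X_i=\frac{|\beta|}{\big||\beta|-\beta_i\big|}.$$
Here $\beta_i$ is the largest value of $|\beta|$ that site $i$ can stop. Call the seed *good* if $B|\beta|\ge4$ and $\sum_{i>0}X_i\le Z$.

**Lemma B.2.** *There is a list of $O(K\Lambda/\delta^2)$ seeds with the following property. For every advantage vector $(\Delta(a_l))_l\in[-1,1]^K$ with maximum at least $3\varepsilon$, at least a $1-\delta$ fraction of the list is good.*

*Proof.* Fix an advantage vector with maximum at least $2\varepsilon$, and draw $g$ uniformly from $[-1,1]^K$. Then $\beta$ is a sum of independent symmetric uniform variables. So the density of $|\beta|$ is nonincreasing and at most $1/(2\varepsilon)$. In particular, it is at most $1/x$ at $x$. It follows that
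$$\Pr[B|\beta|<8]\le\frac\delta4,\qquad\Pr[X_i>x]\le\ln\frac{x+1}{x-1}\le\frac3x\quad(x\ge3).$$

Let $x_0=24M/\delta$. The probability that some $X_i$ with $i>0$ exceeds $x_0$ is at most $\delta/8$. Also $\mathbb E\min\{X_i,x_0\}\le3+3\ln x_0$. By Markov's inequality, with probability at least $1-\delta/2$,
$$B|\beta|\ge8\qquad\text{and}\qquad\sum_{i>0}X_i\le Z/3.\tag{5}$$

A seed satisfying (5) stays good when $\beta$ and all $\beta_i$ move by at most $4/(BZ)$. These quantities are $e^{O(\Lambda)}$-Lipschitz in the advantage vector, since $hM=O(\Lambda)$. It therefore suffices to have (5) for a $1-\delta$ fraction of the list at each point of a net of size $e^{O(K\Lambda)}$. As in Newman's argument [14], Hoeffding's inequality and a union bound show that $O(K\Lambda/\delta^2)$ independent seeds achieve this with positive probability. ∎

### B.4 The Module Containing an Optimal Action

Let $D=\max_a\Delta(a)$. In this subsection, assume that $D\ge3\varepsilon$, that the module lists an optimal action, and that its seed is good. The objective $F$ is unchanged under $(s,\beta)\mapsto(-s,-\beta)$, so we take $\beta>0$. For $s\ge0$ we have $r\cdot U'(s)=\lambda p(s)$, where
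$$p(s)=B\beta E(s)-\sum_{i>0}\Delta_i\chi(s-i).$$

**Lemma B.3 (scanning).** *The function $p$ has a first positive zero $s^*$. It lies within $1/8$ of a site $i^*$ whose advantage $\Delta^*$ is at least $D-\varepsilon$. At time $T_1$, the free run satisfies*
$$s\in I:=[i^*-\tfrac18,s^*],\qquad|w|\le2\rho,\qquad w\cdot v_{i^*}\ge\rho/3 .$$

*Proof.* On $[0,M+K]$ we have $B\beta E\ge2e^{-\varepsilon}>1$, so $p>0$. At the last site carrying the optimal action, we have $B\beta E\le2BKe^{-h(M-K)}\le\varepsilon<D$, so $p<0$. Hence $s^*$ exists and lies in $(M+K,2M]$.

Some site $i\in[s^*-K,s^*)$ carries the optimal action, and $p(i)>0$ gives $B\beta E(i)>D$. The equation $p(s^*)=0$ forces $s^*$ to be within $1/8$ of a site $i^*$, and
$$\Delta^*\ge B\beta E(s^*)\ge e^{-\varepsilon}D\ge D-\varepsilon\ge2\varepsilon .$$

In particular, $B\beta E\ge\varepsilon$ on $[0,s^*]$. For a positive site $i<i^*$, positivity of $p$ gives $\beta>\beta_i$. On $[i-\frac12,i+\frac12]$ we then have
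$$p\ge BE\,(\beta-\beta_i)\ge\varepsilon/X_i\ge\varepsilon/Z.$$
On the rest of $[0,i^*-\frac18]$ we have $p\ge\varepsilon$.

While $|w|<1$, the objective is
$$F=r\cdot U(s)+\rho\sum_i\Delta_i\tau(s-i)(w\cdot v_i)^2 .$$
Each step changes $w$ by at most $2\rho|w|$. Since $\rho T_1=c$, we get $|w_t-w_0|\le\rho/20$ for $t\le T_1$. This proves both claims about $w$, because $\varphi_{i^*}\in[0,1)$.

The second term of $F$ contributes at most $C\rho^3\le\lambda\varepsilon/(2Z)$ to $|\partial_sF|$, and it contributes nothing on $I$. For fixed $w$, the map $s\mapsto s+\partial_sF$ is increasing by Lemma B.1(c), and it fixes $s^*$. So the run never passes $s^*$, and it stays in $I$ once it enters.

Before entering $I$, the run advances by at least $\lambda p/2$ per step. It thus spends at most $1+2X_i/(\lambda\varepsilon)$ steps in the unit interval around site $i<i^*$. The rest of $[0,i^*-\frac18]$ consists of at most $M+2$ intervals of length at most one, and each costs at most $1+2/(\lambda\varepsilon)$ steps. The total is at most $T_1$. ∎

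**Lemma B.4 (amplification).** *Let $\Gamma=1+2\rho\Delta^*$. For all $t\ge T_1$, the free run satisfies $m(\theta_t)\ge\rho^3\Gamma^{2t}/16$.*

*Proof.* Write $w=(y,z)$ in an orthonormal frame whose first vector is $v_{i^*}$. We show by induction that, near each iterate, the bracket in (4) equals $1$ for $i^*$ and $0$ for all other sites. We also show that $y_{t+1}\ge\Gamma y_t$. The lemma then follows from $m=\rho\Phi\ge\rho y^2$ and $y_t\ge\frac\rho3\Gamma^{t-T_1}\ge\frac\rho4\Gamma^t$.

*While $|w|\le2M$.* Here we also maintain $s\in I$. Locally $F=r\cdot S+\rho\Delta^*y^2$, so the update is
$$s\leftarrow s+\big(1-b(|w|/M)\big)\lambda p(s),\qquad y\leftarrow(\Gamma+\xi)y,\qquad z\leftarrow(1+\xi)z,$$
where
$$\xi=\frac{b'(|w|/M)}{M|w|}\;r\cdot\big(V(s)-U(s)\big).$$
The first update preserves $I$. On $I$ we have $r\cdot U\le\lambda(3MB\beta+M)\le4\lambda BM\beta=r\cdot V$, so $\xi\ge0$.

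Hence $|w|$ increases and $|z|/y$ does not. Up to the first iterate with $|w|\ge1$, the coordinate $z$ is unchanged, so $|z|\le2\rho$. From that iterate on, the angle between $w$ and $v_{i^*}$ is at most $\arcsin(2\rho)<1/(4q)$. Since $|s-i^*|\le1/8$, $\sigma=s$ and $W\ge1$, the brackets have the stated values.

*After $|w|$ exceeds $2M$.* By Lemma B.1(a), the first such iterate has $M<y<Y$. So it has $|\sigma-i^*|\le1/8$, and $W=q$ from now on. As long as $|\sigma-i^*|<q/4$, the brackets keep their values and $S$ is locally constant. The update is then
$$(s,y)\leftarrow(s,y)+\rho\Delta^*\nabla\Phi(s,y),$$
with $z$ fixed. In particular, $y_{t+1}\ge\Gamma y_t$.

At most $C/(\rho\Delta^*)$ of these steps start at $y\le2Y$, and each has length at most $C\rho\Delta^*M$. They are orthogonal to $\nabla\sigma$. By (3) and Taylor's theorem, each changes $\sigma$ by at most $C(\rho\Delta^*)^2M$. The total change is at most $C\rho M\le1/8$. Steps starting at $y>2Y$ multiply $(s,y)$ by a scalar and preserve $\sigma$. Thus $|\sigma-i^*|\le1/4<q/4$ forever. ∎

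### B.5 The Other Modules

The seed need not be good for the other modules. The next lemma shows that they cannot put much mass on poor actions. Keep $\Delta^*\ge2\varepsilon$ from Lemma B.3, and put $\Gamma_-=1+2\rho(\Delta^*-\varepsilon)$.

**Lemma B.5.** *For any module, seed and time $t$, the free run satisfies at least one of the following.*

1. *$|\theta_t|\le2R\,\Gamma_-^t$.*
2. *All its mass is at one site $i$, and $\Delta_i\ge\Delta^*-2\varepsilon$.*

*Proof.* Suppose that some iterate $\theta$ up to time $t$ has $|\theta|\ge R$ and $f(\theta)>\rho(\Delta^*-2\varepsilon)|\theta|^2$. Then $f(\theta)>0$. By Lemma B.1, exactly one $m_i(\theta)$ is positive, $\Delta_i>\Delta^*-2\varepsilon$, and the next step is $\nabla f(\theta)$.

Along this step, $f$ does not decrease by Lemma A.1(a). The norm does not decrease either, because $\theta\cdot\nabla f=2f>0$. In the region $|\theta|\ge R$, the sets $\{m_j>0\}$ are disjoint and relatively open. By connectedness, the step stays in $\{m_i>0\}$. The argument repeats at every later step, which gives alternative 2.

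Suppose instead that there is no such iterate. By Lemma B.1(a) and (d), each step from a point with $|\theta|\ge R$ satisfies
$$|\theta+\nabla F|^2\le|\theta|^2+4f+M|\theta|+C\rho^2M|\theta|^2\le\big(1+4\rho(\Delta^*-\varepsilon)\big)|\theta|^2\le\Gamma_-^2|\theta|^2 .$$
A step from $|\theta|<R$ has length at most $M/10+\kappa R\le R$. Induction gives alternative 1. ∎

### B.6 Proof of Theorem 5.1

**The policy class for one seed.** Give all $k$ modules the same seed, and index them by a superscript $j$. Let $\Theta$ consist of $\theta^1,\dots,\theta^k$ and $d-3k$ unused coordinates, which start at zero. Put
$$\bar m=\sum_jm(\theta^j),\qquad\bar F=\sum_jF^j(\theta^j),\qquad\psi(x)=1-b\Big(\frac{x-1+3\varepsilon}{\varepsilon}\Big).$$
The cutoff $\psi$ equals $1$ for $x\le1-2\varepsilon$ and $0$ for $x\ge1-\varepsilon$. Define
$$\pi_\Theta=u+\frac{\psi(\bar m/Q)}{Q}\sum_j\Big[S^j(\theta^j)+\sum_im_i(\theta^j)\big(e_{a^j(i)}-u\big)\Big],\qquad\alpha=Q .$$
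The entries sum to one. Since $\sum_j\|S^j\|_1\le NM^2\le\varepsilon Q/(2N)$, each entry is at least $\varepsilon/(2N)$. So $\pi_\Theta$ is a joint policy, and it does not depend on $r$.

**Stability.** We have
$$Q\,(J_r-r\cdot u)=\psi(\bar m/Q)\,\bar F.$$
The Hessians of $\bar m$ and $\bar F$ are block diagonal, so their norms are at most $\kappa$. Both $\bar m$ and $\bar F+\bar m+NM^2$ are nonnegative. Lemma A.1(b) shows that, wherever $\bar m\le Q$,
$$|\bar F|\le2Q,\qquad|\nabla\bar m|+|\nabla\bar F|\le C\sqrt{\kappa Q}.\tag{6}$$
The product rule now gives $Q\|\nabla^2J_r\|\le C\kappa/\varepsilon^2\le1/2$ everywhere.

In particular, the return never decreases. It suffices to find one sufficiently early iterate that is $9\varepsilon$-optimal. If $D<3\varepsilon$, the initial policy works, because its return is at least $r\cdot u-\varepsilon$. Otherwise fix a module listing an optimal action, and assume that the seed is good for it.

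**The stopping time.** Let $t_1$ be the first time with $\bar m\ge(1-3\varepsilon)Q$. Before this time $\psi=1$ near each iterate, so every module follows its free run through time $t_1$. By (6), one such step changes $\bar m$ by at most $C\kappa Q\le\varepsilon Q$. Hence $\bar m\le(1-2\varepsilon)Q$ through time $t_1$.

Lemma B.4 gives $\Gamma^{2t}\le16Q/\rho^3$ for $T_1\le t\le t_1$, and this inequality is immediate for $t<T_1$. Since $\ln\Gamma\ge2\rho\varepsilon$, the time $t_1$ is finite, and (2) gives
$$t_1\le\frac{\ln(16Q/\rho^3)}{4\rho\varepsilon}=O\Big(\frac{K\Lambda^3}{\varepsilon^6\delta^2}\Big).\tag{7}$$

**The return at the stopping time.** We have $\ln\Gamma-\ln\Gamma_-\ge\rho\varepsilon\ge\frac\varepsilon2\ln\Gamma$. At time $t_1$, the modules in alternative 1 of Lemma B.5 therefore have total mass at most
$$8NR^2\,\Gamma_-^{2t_1}\le8NR^2\,(16Q/\rho^3)^{1-\varepsilon/2}\le\varepsilon Q,$$
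by the choice of $Q$. The remaining mass is at least $(1-4\varepsilon)Q$, and it lies on actions with advantage at least $D-3\varepsilon\ge0$. The scanning terms contribute at least $-\varepsilon Q$ to $\bar F$. Hence
$$J_r(\Theta_{t_1})-r\cdot u\ge(D-3\varepsilon)(1-4\varepsilon)-2\varepsilon\ge D-9\varepsilon .$$

**Selecting the seed by the initial point.** Let $T$ be the upper bound in (7), rounded up. For each seed in the list of Lemma B.2, replace its policy class by
$$u+\big(1-b(|\Theta|/R')\big)(\pi_\Theta-u).$$
By Lemma A.1(b), $|\nabla J_r|$ is bounded uniformly over games, seeds and $\Theta$. So for large $R'$, this replacement leaves the first $T$ steps unchanged, and it increases $Q\|\nabla^2J_r\|$ by at most $1/2$.

Each class now equals $u$ outside a ball. Translate these balls to disjoint positions in $\mathbb R^d$, and use the policy $u$ elsewhere. This is a single smooth class, and it is stable with step size $Q$. Choose $\Theta_0$ uniformly among the translated initial points. By Lemma B.2, for every game, the policy at time $T$ is $9\varepsilon$-optimal with probability at least $1-\delta$. ∎

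## Appendix C Limitations and Discussions

**The model.** The upper bound concerns one-step games and exact gradients. We count trainable parameters and gradient steps, and not samples, arithmetic operations or the size of the fixed architecture. The class is built by hand for a prescribed $\varepsilon$ and $\delta$. We make no such claim for standard networks.

**Clipped objectives.** The gradient of the clipped PPO objective can depend nonlinearly on the payoffs. Theorem 4.1 therefore does not directly cover TAD-PPO.

**Remaining gaps.** We have not optimized the logarithmic factors or the dependence on $\varepsilon$ and $\delta$. For $d=2$ we prove only a lower bound, and we leave open whether the exponent $3/2$ is attained. The tradeoff for games with many states is also open.
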